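\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Single-Server Private Linear Transformation:\\ The $t$-Wise Privacy Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants $L$ linear combinations of $D$ out of $K$ messages held by one server. The $D$ indices and the maximum distance separable (MDS) coefficient matrix are uniformly distributed. Hiding each index separately (individual privacy) is known to cost $K/D$ downloaded symbols per desired symbol when $D$ divides $K$, whereas hiding the whole index set (joint privacy) costs $(K-D+L)/L$. This paper studies the range in between. Under $t$-wise privacy, the query is exactly independent of the membership pattern of any $t$ indices.

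We show that the cost depends sharply on the characteristic of the field. For every fixed $t$, over large fields of characteristic two, the cost is $K^{o(1)}$ if and only if $D=K^{1-o(1)}$, and it is at most $K^{1-\Omega(1)}$ if and only if $D\geq K^{\Omega(1)}$. These are the same thresholds as for individual privacy. For $D=K/2$ and bounded $L$, the capacity is $\Theta(1/(t\log(K/t)))$ for all $2\leq t\leq K/2$. In contrast, if $D\leq K/2$ and the characteristic is sufficiently large in terms of $K$, then every protocol, linear or not, has cost $\Omega(g^{-1}(K/D)(D/L)^{g/(g+1)})$ for each integer $1\leq g\leq t/2$. Over such fields, $2\lceil\ln D\rceil$-wise privacy is already within a factor $O(\log D)$ of joint privacy in cost.
\end{abstract}

\section{Introduction}

In single-server \emph{Private Linear Transformation (PLT)}, a server holds $K$ messages, and a user needs $L$ linear combinations of $D$ of them. The user would like to download little and to conceal the \emph{support} of the demand, that is, the set of the $D$ indices involved. Heidarzadeh, Esmati, and Sprintson studied this problem under two notions of privacy. \emph{Joint privacy} makes the query independent of the support, and costs $(K-D+L)/L$ downloaded symbols per desired symbol~\cite{JPLT}. \emph{Individual privacy} only makes the query independent of the membership of each single index. It costs at least $K/D$, and exactly $K/D$ when $D$ divides $K$~\cite{IPLT}. For one combination of half of the messages, the two costs are $K/2+1$ and $2$.

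This saving comes with a weakness. Suppose, as in the machine learning application of~\cite{IPLT}, that each message is the data of one person, and that the user applies a linear map to the data of a secret cohort. When $D$ divides $K$, the optimal protocol of~\cite{IPLT} splits the messages into $K/D$ groups, one of which is the cohort. A server that hears of one member from another source then knows all the members. It is natural to ask that each person stay hidden from a server that already knows the status of any $t-1$ other people. We call this \emph{$t$-wise privacy}, and call the resulting problem \emph{$t$-PLT}. Individual privacy is the case $t=1$, and joint privacy is the case $t=\min\{D,K-D\}$.

Individual privacy goes back to work on private retrieval~\cite{HKRS} and private linear computation~\cite{HS} with side information. We know of no earlier study of the intermediate notions for PLT. They turn out to be questions about the least dimension of a linear code whose supports carry a weighted $t$-design. For a given design, this dimension was introduced by Tonchev~\cite{Tonchev}. Barkol, Ishai, and Weinreb~\cite{BIW} related designs of low rank to self-correctable codes and to multi-server retrieval. Finite geometries supply such designs for special values of $K$ and $D$. Over the complex numbers, lower bounds on the rank follow from the theory of design matrices~\cite{BDWY,DSW,DEPRS}. For a $2$-design, these bounds are at most of order $(K/D)^2$, which is a constant when $D$ is proportional to $K$.

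This leaves two questions. (i)~Does the low cost of individual privacy survive when correlations between indices must be hidden too? (ii)~How does the cost grow as $t$ moves from individual to joint privacy?

\subsection{Main Contributions}

We work in the model of~\cite{IPLT}, with uniformly distributed support and MDS coefficient matrix, exact privacy, and exact recovery. We show that both answers depend on the characteristic of the field, however large the field is.

In characteristic two, the low cost survives. For all $K,D,L,t$, we obtain cost $(t\log K)^{O(\log(K/D)+\alpha(K))}$, where $\alpha$ is an inverse Ackermann function. For fixed $t$, a second construction gives cost $K^{1-\Omega(1)}$ down to $D=K^{\Omega(1)}$. Neither construction needs a divisibility condition. We also prove a converse that holds over every field. When $D$ is within $\sqrt K/2$ of $K/2$ and $L$ is bounded, the bounds match up to a constant factor for every $t\geq2$, and the optimal cost is $\Theta(t\log(K/t))$.

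When the characteristic is sufficiently large in terms of $K$, the low cost does not survive. For $D=K/2$ and $L=1$, pairwise privacy costs $\Omega(\sqrt K)$, and $t$-wise privacy costs $K^{1-\Theta(1/t)}$ for each fixed $t\geq2$. For all $D\leq K/2$ and all $L$, hiding $2\lceil\ln D\rceil$ indices at a time costs as much as joint privacy, up to a factor $O(\log D)$. Our upper and lower bounds do not match for general $D/K$; see Section~\ref{sec:con}.

The proofs use several known ideas. The converse in large characteristic combines the scaling of Barthe and Forster~\cite{Barthe,Forster} with the trace method of Ahlswede and Winter~\cite{AW}. The constructions first produce approximate designs, using Reed--Muller codes, lifted codes~\cite{GKS,LN}, or random cosets~\cite{Bazzi}. The designs are then made exact by least-squares reweighting, as in numerical integration~\cite{MN}.

\subsection{Notation}

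Bold letters denote the random variables of the retrieval model. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for an indicator. The identity matrix is $I$, the conjugate transpose of $x$ is $x^*$, and $\|\cdot\|_F$ is the Frobenius norm. The support of a vector is the set of its nonzero coordinates. Throughout,
\[
\rho\triangleq D/K,\qquad \theta\triangleq1-\rho .
\]

\section{Problem Setup}

\subsection{Models and Assumptions}

Fix integers $1\leq L\leq D<K$ and $N\geq1$, and a prime power $q$. Put $B\triangleq N\log_2q$. Let $\mathbb W$ be the family of $D$-subsets of $[K]$. Let $\mathbb V$ be the set of $L\times D$ MDS matrices over $\F_q$, i.e., those in which any $L$ columns are independent. Only fields with $\mathbb V\neq\emptyset$ are considered.

The messages are the rows $X_1,\dots,X_K$ of a matrix $X\in\F_q^{K\times N}$. The demand is $Z=VX_W$, where $W\in\mathbb W$, $V\in\mathbb V$, and $X_W$ consists of the rows indexed by $W$. The random variables $\mathbf X,\mathbf W,\mathbf V$ are independent and uniform, so $H(\mathbf Z)=LB$. The server knows these distributions.

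\subsection{Privacy and Recoverability Conditions}

The user computes a discrete query $\mathbf Q$ from $(\mathbf W,\mathbf V)$ and private randomness, independently of $\mathbf X$. The server returns an answer $\mathbf A$, which is a function of $(\mathbf Q,\mathbf X)$. The \emph{recoverability condition} is
\[
H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0 .
\]
The \emph{$t$-wise privacy condition} is
\begin{equation}\label{eq:priv}
\Pr(T\subseteq\mathbf W\mid\mathbf Q=Q)=\Pr(T\subseteq\mathbf W)
\end{equation}
for every query $Q$ of positive probability and every $T\subseteq[K]$ with $|T|\leq t$. By inclusion--exclusion, this says that $\mathbf W\cap T$ is independent of $\mathbf Q$ for each such $T$.

\subsection{Problem Statement}

A \emph{$t$-PLT protocol} is one that meets both conditions. Its rate is $LB/H(\mathbf A)$, and its \emph{cost} is the reciprocal of its rate. Let $\kappa_t^{(p)}$ be the infimum of the cost over all protocols, all $N$, and all powers $q$ of the prime $p$. Let $\kappa_t\triangleq\inf_p\kappa_t^{(p)}$. The \emph{capacity}, defined as in~\cite{IPLT}, is $1/\kappa_t$. Our aim is to estimate these quantities. From now on, $2\leq t\leq\min\{D,K-D\}$.

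\section{Main Results}

Theorems~\ref{thm:all} and~\ref{thm:large} are converse bounds, and apply to linear and non-linear protocols. They are proved in Section~\ref{sec:conv}. Theorems~\ref{thm:dense}--\ref{thm:odd} are achievability bounds, and hold for every $L\leq D$. They are proved in Section~\ref{sec:ach}.

\begin{theorem}\label{thm:all}
For every integer $1\leq g\leq t/2$,
\[
\kappa_t\geq\max\left\{\frac KD,\ \frac{\ln\frac{D}{16L}}{\ln\frac1\theta},\ \frac gL\cdot\frac{\ln\frac{\theta D}{11g}}{\ln\frac{1+\rho}{1-\rho}}\right\}.
\]
\end{theorem}

\begin{theorem}\label{thm:large}
For every $K$ there is $p_0(K)$ such that, for all primes $p\geq p_0(K)$, all $D,L,t$, and all integers $1\leq g\leq t/2$,
\[
\kappa_t^{(p)}\geq\frac{\theta^2}{eg}\cdot\frac KD\cdot\left(\frac DL\right)^{g/(g+1)} .
\]
\end{theorem}

To prove Theorem~\ref{thm:large}, we attach a complex projection matrix to each message. Recoverability forces the sum of the projections over the support to have large eigenvalues. Privacy forces the first $t$ moments of this sum to be those of a random sample.

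For the next result, let $F^{(j)}$ denote the $j$th iterate of $F$, and define
\[
F_1(a)\triangleq a+1,\qquad F_{d+1}(a)\triangleq a+F_d^{(a+1)}(0).
\]
Thus $F_2(a)=2a+1$, $F_3(a)=2^{a+1}+a-1$, and $F_4$ grows like a tower. The function $\alpha(m)\triangleq\min\{d:F_d(2)\geq m\}$ is a version of the inverse Ackermann function. In particular, $\alpha(m)=O(\log m)$, and $\alpha(m)\leq5$ for $m\leq2^{2^{35}}$.

\begin{theorem}\label{thm:dense}
Let $m=\lceil4\log_2\binom Kt\rceil+5$. Then
\[
\kappa_t^{(2)}\leq\sum_{j=0}^d\binom{2m}{j},\qquad d=\left\lceil\log_2\frac KD\right\rceil+\alpha(m)+2 .
\]
The bound also holds with $d=s$ if $s$ and $2^sD/K$ are integers, and with $d=1$ if $|D-K/2|\leq\sqrt K/2$.
\end{theorem}

\begin{theorem}\label{thm:sparse}
For every $t$ and $0<\delta<1/2$ there is $\varepsilon>0$ such that $\kappa_t^{(2)}\leq K^{1-\varepsilon}$ whenever $K$ is sufficiently large and $K^\delta\leq D\leq K^{1-\delta}$.
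\end{theorem}

\begin{theorem}\label{thm:odd}
If $|D-K/2|\leq\sqrt K/2$, then $\kappa_t^{(p)}\leq c_tK^{1-1/(3t+2)}$ for every odd prime $p$, where $c_t$ depends only on $t$.
\end{theorem}

\begin{corollary}\label{cor:thr}
Fix $t$ and let $K\to\infty$. Then $\kappa_t=K^{o(1)}$ if and only if $D=K^{1-o(1)}$, and $\kappa_t\leq K^{1-\Omega(1)}$ if and only if $D\geq K^{\Omega(1)}$. The same holds for $\kappa_t^{(2)}$.
\end{corollary}

\begin{proof}
Necessity follows from $\kappa_t\geq K/D$. Fix $0<\delta<1/2$. If $D\geq K^{1-\delta}$, then $m\leq4t\log_2K+6$ and $d\leq(\delta+o(1))\log_2K$ in Theorem~\ref{thm:dense}. The bound there is at most
\[
(2em/d)^d\leq K^{\delta\log_2(8et/\delta)+o(1)} .
\]
The exponent tends to $0$ with $\delta$, which gives the first claim. Together with Theorem~\ref{thm:sparse}, it gives the second.
\end{proof}

\begin{corollary}\label{cor:half}
Let $K\to\infty$ with $|D-K/2|\leq\sqrt K/2$. If $L$ is bounded, or if $t$ is bounded and $L\leq K^{1-\Omega(1)}$, then the capacity of $t$-PLT is
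\[
\Theta\left(\frac1{t\log(K/t)}\right).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dense} gives $\kappa_t\leq2m+1=O(t\log(K/t))$. For bounded $L$, use the third term of Theorem~\ref{thm:all} with $g=\min\{\lfloor t/2\rfloor,\lfloor K/200\rfloor\}$, noting that $\theta D\geq K/5$. For bounded $t$, use the second term.
\end{proof}

\begin{corollary}\label{cor:sep}
Let $D\leq K/2$ and $t=2\lceil\ln D\rceil$. For $p\geq p_0(K)$,
\[
\kappa_t^{(p)}\geq\frac{1}{4e^2\lceil\ln D\rceil}\cdot\frac KL .
\]
If also $D=\Omega(K)$, then $\kappa_t^{(2)}\leq(\log K)^{O(\alpha(K))}$.
\end{corollary}

\begin{proof}
Take $g=\lceil\ln D\rceil$ in Theorem~\ref{thm:large}, and note that $m=O(\log^2K)$ in Theorem~\ref{thm:dense}.
\end{proof}

\begin{remark}
The cost of individual privacy lies between $K/D$ and $\kappa_2$, so it has the same two thresholds as in Corollary~\ref{cor:thr}. Joint privacy costs $K^{1-o(1)}$ whenever $D\leq K/2$ and $L=K^{o(1)}$. It never costs more than $K/L$, so the first bound in Corollary~\ref{cor:sep} is within a factor $O(\log D)$ of the cost of joint privacy.
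\end{remark}

\begin{remark}
For $D=K/2$, $L=1$, fixed $t$, and odd $p\geq p_0(K)$, Theorems~\ref{thm:large} and~\ref{thm:odd} give
\[
\Omega\big(K^{1-\frac1{\lfloor t/2\rfloor+1}}\big)\leq\kappa_t^{(p)}\leq O\big(K^{1-\frac1{3t+2}}\big),
\]
while $\kappa_t^{(2)}=\Theta(\log K)$. Example~\ref{ex:grid} shows that the lower bound has the right order for $t\in\{2,3\}$ when $K$ is an even square.
\end{remark}

\section{$t$-PLT Protocols and Linear Codes}

A probability distribution $\nu$ on $\mathbb W$ is a \emph{weighted $t$-design} if $\sum_{W\supseteq T}\nu(W)=\Pr(T\subseteq\mathbf W)$ for all $|T|\leq t$. Its \emph{blocks} are the sets of positive probability. A linear code of length $K$ \emph{holds} $\nu$ if every block is the support of a codeword. For vectors $x_1,\dots,x_K$, let $r(S)$ be the rank of $\{x_i:i\in S\}$.

\begin{lemma}\label{lem:nec}
For every $t$-PLT protocol over $\F_q$, there are a weighted $t$-design $\nu$ and vectors $x_1,\dots,x_K$ over $\F_q$, of rank $k\leq H(\mathbf A)/B$, such that
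\begin{equation}\label{eq:rank}
r(S)-r(S\setminus W)\geq\min\{L,|S\cap W|\}\geq\frac LD|S\cap W|
\end{equation}
for every $S\subseteq[K]$ and every block $W$. In particular, every $x_i$ is nonzero, and the cost is at least $k/L$.
\end{lemma}

\begin{proof}
Choose $Q$ with $H(\mathbf A\mid\mathbf Q=Q)\leq H(\mathbf A)$, and let $\phi(X)$ be the answer to $Q$. The posterior $\nu$ of $\mathbf W$ given $Q$ is a weighted $t$-design by~\eqref{eq:priv}. For each block $W$, choose $V$ so that $(Q,W,V)$ has positive probability, and pad $V$ with zero columns to an $L\times K$ matrix $U_W$. Since $\mathbf X$ is independent of $(\mathbf Q,\mathbf W,\mathbf V)$, recoverability shows that $U_WX$ is a function of $\phi(X)$.

Let the rows of a $k\times K$ matrix $G$ be a basis for the span of the rows of all the $U_W$. Then $GX$ is a function of $\phi(X)$, so $kB\leq H(\mathbf A\mid\mathbf Q=Q)$. Let $x_i$ be the $i$th column of $G$. The rank $r(S)$ is the dimension of the row space of $G$ restricted to $S$. By the MDS property, the rows of $U_W$ restricted to $S$ span a subspace of dimension $\min\{L,|S\cap W|\}$. This subspace vanishes on $S\setminus W$, which proves~\eqref{eq:rank}. Every index lies in a block, so $x_i\neq0$.
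\end{proof}

\begin{lemma}\label{lem:prot}
If a code of dimension $k$ over a finite field of characteristic $p$ holds a weighted $t$-design $\nu$, then $\kappa_t^{(p)}\leq k$ for every $L\leq D$.
\end{lemma}

\begin{proof}
Let $\F_q$ be an extension of that field with $q\geq K$. Fix a public generator matrix $G$ with columns $x_1,\dots,x_K$. For each block $E$, fix a row vector $y_E$ such that $y_EG$ has support $E$. The protocol has three steps.

\textbf{Step 1:} The user draws $E$ from $\nu$, and then a uniformly random permutation $\pi$ of $[K]$ with $\pi(W)=E$. The user forms an $L\times K$ matrix $\Gamma$ with columns $\gamma_i$. For $i\in W$, $\gamma_i$ is the column of $V$ that multiplies $X_i$, divided by the nonzero scalar $y_Ex_{\pi(i)}$. The other $\gamma_i$ are independent uniform nonzero vectors. The query is $(\pi,\Gamma)$ if $\Gamma$ is MDS, and a special symbol $\bot$ otherwise.

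\textbf{Step 2:} On $\bot$, the server returns $X$. Otherwise it returns the $L\times N$ matrices $Y_a=\sum_iG_{a,\pi(i)}\gamma_iX_i$ for $a\in[k]$.

\textbf{Step 3:} The user computes the demand from $X$, or as
\[
\sum_a(y_E)_aY_a=\sum_i(y_Ex_{\pi(i)})\gamma_iX_i=VX_W .
\]

To check privacy, fix a permutation $\pi$, an MDS matrix $\Gamma$, and a block $E$. They determine $W=\pi^{-1}(E)$ and $V$. This $V$ is MDS, being a submatrix of $\Gamma$ with rescaled columns. Hence the triple $(E,\pi,\Gamma)$ has probability
\[
\frac{\nu(E)}{K!\,|\mathbb V|\,(q^L-1)^{K-D}} .
\]
So the posterior of $E$ given $(\pi,\Gamma)$ is $\nu$, and~\eqref{eq:priv} holds for every query other than $\bot$. By total probability, it holds for $\bot$ too.

A uniform nonzero vector lies in a given proper subspace with probability at most $1/q$. Thus $\Pr(\bot)\leq\binom KLL/q$. Since $H(\mathbf A)\leq1+kLB+\Pr(\bot)KB$, the cost is at most $k+o(1)$ as $q\to\infty$.
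\end{proof}

For $L=1$, the code in the proof of Lemma~\ref{lem:nec} holds $\nu$. In that case, $\kappa_t^{(p)}$ is exactly the least dimension of a code in characteristic $p$ that holds a weighted $t$-design.

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:large}}\label{sec:conv}

Both proofs use the following moment bound. Its proof combines Hoeffding's comparison of sampling with and without replacement~\cite{Hoeffding,GN} with the method of~\cite{AW}.

\begin{lemma}\label{lem:mom}
Let $P_1,\dots,P_K$ be orthogonal projections on $\mathbb C^n$, possibly zero, with $\sum_iP_i=\Delta I$. Put $\mu=\rho\Delta$ and $M_W=\sum_{i\in W}P_i$. If $W$ is drawn from a weighted $t$-design, $1\leq g\leq t/2$ is an integer, and $0<\lambda\leq1$, then
\[
\frac1n\,\E\tr(M_W-\mu I)^{2g}\leq2g^{2g}\lambda^{2-2g}\mu\,e^{\mu\lambda^2}.
\]
\end{lemma}

\begin{proof}
The trace is a polynomial of degree at most $2g$ in the indicators $\mathbf 1[i\in W]$, so we may take $W$ uniform. Generate it by drawing $i_1,\dots,i_D$ independently and uniformly from $[K]$, and then taking a uniformly random $D$-set that contains them. Put $M=\sum_jP_{i_j}$. Given $W$, each $i_j$ is uniform on $W$, so $\E[M\mid W]=M_W$. The map $M\mapsto\tr(M-\mu I)^{2g}$ is convex on Hermitian matrices. By Jensen's inequality, it suffices to prove the bound for $M$.

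For real $s$, we have $\E e^{sP_{i_j}}=(1+(e^s-1)\Delta/K)I$. Repeated use of the Golden--Thompson inequality, $\tr e^{Y+Y'}\leq\tr(e^Ye^{Y'})$ for Hermitian $Y,Y'$, gives $\E\tr e^{sM}\leq n\exp(\mu(e^s-1))$. Take $s=\pm\lambda$ and use $e^s-1-s\leq\lambda^2$. This yields
\[
\frac1n\,\E\tr\cosh(\lambda(M-\mu I))-1\leq e^{\mu\lambda^2}-1\leq\mu\lambda^2e^{\mu\lambda^2}.
\]
Finally, $x^{2g}\leq(2g)!\,\lambda^{-2g}(\cosh\lambda x-1)$ for real $x$, and $(2g)!\leq2g^{2g}$.
\end{proof}

In the rest of this section, $\nu$, $x_i$, $r$, and $k$ come from Lemma~\ref{lem:nec}.

\subsection{Proof of Theorem~\ref{thm:all}}

For the first two terms we remove blocks one at a time, as in the converse of~\cite{IPLT}. Start with $U_0=[K]$, and put $U_{j+1}=U_j\setminus W_j$ for blocks $W_j$. If the blocks cover $[K]$, then summing~\eqref{eq:rank} gives $k\geq LK/D$.

For the second term, put $a_j=\sqrt{\rho|U_j|}$. Since $t\geq2$, the variable $|U_j\cap W|$ has the hypergeometric mean $a_j^2$ under $\nu$, and variance at most $\theta a_j^2$. We can therefore choose $W_j$ so that $|U_j\cap W_j|$ is within $\sqrt\theta a_j$ of $a_j^2$. Then $a_{j+1}^2\geq\theta a_j^2-\rho\sqrt\theta a_j$, so $a_{j+1}\geq\sqrt\theta a_j-\rho$. As $\rho/(1-\sqrt\theta)\leq2$, it follows that
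\[
a_j\geq\theta^{j/2}\sqrt D-2 .
\]
Whenever $\theta^jD\geq16L$, we get $a_j\geq2\sqrt L$ and $|U_j\cap W_j|\geq a_j^2-a_j\geq L$. By~\eqref{eq:rank}, each such $j\geq0$ lowers the rank by at least $L$. This gives the second term.

For the third term, we may assume $\theta D>11g$. Build a random set $U$, starting from $\emptyset$. While $|U|<\theta K/2$, pick $i\notin U$ uniformly, and replace $U$ by the set of all $j$ such that $x_j$ is spanned by the vectors indexed by $U\cup\{i\}$. Each step raises $r(U)$, so there are at most $k$ steps.

Fix a block $W$, and suppose that $U\cap W=\emptyset$ before a step. The chosen index misses $W$ with probability at least
\[
1-\frac{D}{K-\theta K/2}=\frac{1-\rho}{1+\rho}.
\]
In that case the new set misses $W$ too, because by~\eqref{eq:rank} no $x_j$ with $j\in W$ is spanned by vectors outside $W$. So the final set $U$ misses $W$ with probability at least $(\frac{1-\rho}{1+\rho})^k$.

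Now fix the final set $U$, and draw $W$ from $\nu$. Apply Lemma~\ref{lem:mom} with $n=1$, $P_i=\mathbf 1[i\in U]$, $\mu=\rho|U|\geq\theta D/2$, and $\lambda^2=g/\mu$. By Markov's inequality,
\[
\Pr(U\cap W=\emptyset)\leq\frac{2g(eg\mu)^g}{\mu^{2g}}\leq\left(\frac{11g}{\theta D}\right)^g,
\]
where we used $2g\leq2^g$ and $4e<11$. Drawing $U$ and $W$ independently and comparing the two estimates gives the third term.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:large}}

We first pass to the complex numbers by a standard argument~\cite{Rado}. The existence of $K$ vectors with a given rank function is expressed by polynomial equations and inequations with integer coefficients. If this system has no complex solution, then by the Nullstellensatz it has no solution in characteristic $p$, for all but finitely many $p$. There are finitely many rank functions on $[K]$. So for $p\geq p_0(K)$, we may assume that the $x_i$ are complex vectors.

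Among the nonempty sets $S$ that maximize $|S|/r(S)$, choose one that is minimal under inclusion. Put $n=r(S)$ and $\Delta=|S|/n\geq K/k$, and identify the span of $\{x_i:i\in S\}$ with $\mathbb C^n$. By minimality, there is $\eta>0$ such that $r(S')-|S'|/\Delta\geq\eta$ for every nonempty proper subset $S'$ of $S$.

Next we put these vectors in radial isotropic position~\cite{Barthe,Forster}; we include the argument. For $c\in\mathbb R^S$, let
\[
M(c)=\sum_{i\in S}e^{c_i}x_ix_i^*,\quad\Psi(c)=\ln\det M(c)-\frac1\Delta\sum_{i\in S}c_i .
\]
The function $\Psi$ is unchanged when a constant is added to all the $c_i$. Let $S_u=\{i\in S:c_i\geq u\}$, and choose a basis $J\subseteq S$ greedily, so that $|J\cap S_u|=r(S_u)$ for all $u$. Then
\begin{align*}
\sum_{i\in J}c_i-\frac1\Delta\sum_{i\in S}c_i&=\int_{\mathbb R}\Big(r(S_u)-\frac{|S_u|}\Delta\Big)du\\
&\geq\eta\,(\max_ic_i-\min_ic_i).
\end{align*}
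By the Cauchy--Binet formula, $\Psi(c)$ is at least the left-hand side minus a constant independent of $c$. Hence $\Psi$ attains its minimum. At a minimizer, $e^{c_i}x_i^*M(c)^{-1}x_i=1/\Delta$ for all $i\in S$. The matrices
\[
P_i=\Delta e^{c_i}M(c)^{-1/2}x_ix_i^*M(c)^{-1/2},\qquad i\in S,
\]
are therefore rank-one orthogonal projections with sum $\Delta I$. Put $P_i=0$ for $i\notin S$.

For a block $W$, the matrix $\Delta I-M_W=\sum_{i\in S\setminus W}P_i$ has rank $r(S\setminus W)$. By~\eqref{eq:rank}, $\Delta$ is an eigenvalue of $M_W$ with multiplicity at least $L|S\cap W|/D$. The mean of this number is $L\Delta n/K$. Thus
\[
\frac1n\,\E\tr(M_W-\rho\Delta I)^{2g}\geq\frac{L\Delta}K(\theta\Delta)^{2g}.
\]
If $\Delta\geq g$, then Lemma~\ref{lem:mom} with $\lambda^2=g/\Delta$ bounds the left-hand side by $2g^{g+1}e^{\rho g}\rho\Delta^g\leq(eg)^{g+1}\rho\Delta^g$. Hence $\theta^{2g}\Delta^{g+1}\leq(eg)^{g+1}D/L$, and
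\[
\Delta\leq eg\,\theta^{-2}(D/L)^{1/(g+1)} .
\]
This inequality is also true if $\Delta<g$. Since the cost is at least $k/L\geq K/(L\Delta)$, the theorem follows.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:dense}--\ref{thm:odd}}\label{sec:ach}

By Lemma~\ref{lem:prot}, it is enough to construct codes of small dimension that hold weighted $t$-designs. We first show that a good approximation to a design can be reweighted into an exact one.

Let $\mathcal P$ be the space of real functions on $\mathbb W$ spanned by the indicators $\mathbf 1[T\subseteq W]$ with $|T|\leq t$. Those with $|T|=t$ already span it, so its dimension $n_t$ is at most $\binom Kt$. Choose a basis of $\mathcal P$ that is orthonormal under the uniform distribution, with first element $1$. Let $f(W)$ be the column vector of its values at $W$. The inner product $f(W)^*f(W')$ does not depend on the orthonormal basis, so it is invariant under permutations of $[K]$. In particular, $\|f(W)\|^2=n_t$ for every $W$. For a nonnegative measure $\xi$ on $\mathbb W$, define
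\[
\Lambda(\xi)\triangleq\sum_W\xi(W)f(W)f(W)^* .
\]
The weights in the next proof are those of least-squares cubature~\cite{MN}.

\begin{lemma}\label{lem:fix}
There is a weighted $t$-design whose blocks all have positive $\xi$-measure, provided that one of the following holds:
\begin{itemize}
\item[(a)] $\|\Lambda(\xi)-I\|_F^2\leq1/(4n_t)$;
\item[(b)] $2t\leq D\leq K/2$, and $\sum_{W\supseteq T}\xi(W)$ is within $K^{-5t}$ of $\Pr(T\subseteq\mathbf W)$ for all $|T|\leq2t$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (a). Then $\Lambda=\Lambda(\xi)$ is invertible, and $\Lambda^{-1}-I$ has operator norm at most $1/\sqrt{n_t}$. Let $\mathrm e_1$ be the first unit vector, and put
\[
\nu(W)=\xi(W)f(W)^*\Lambda^{-1}\mathrm e_1 .
\]
Since $f(W)^*\mathrm e_1=1$ and $\|f(W)\|=\sqrt{n_t}$, we have $\nu\geq0$. Also $\sum_W\nu(W)f(W)=\mathrm e_1$, which is the uniform average of $f$. So $\nu$ is a weighted $t$-design.

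We now show that (b) implies (a). For fixed $W$, the function $W'\mapsto f(W)^*f(W')$ lies in $\mathcal P$ and is invariant under the permutations that preserve $W$. Averaging $\mathbf 1[T\subseteq W']$ over these permutations gives a multiple of $\binom{x}{|T\cap W|}\binom{D-x}{|T\setminus W|}$, where $x=|W\cap W'|$. Hence $f(W)^*f(W')=\varphi(x)$ for a polynomial $\varphi$ of degree at most $t$. All values $x\in\{0,\dots,D\}$ occur, so $|\varphi|\leq n_t$ at these points. By finite differences, $\varphi(x)^2=\sum_{j\leq2t}c_j\binom xj$ with $|c_j|\leq4^tn_t^2$. Writing $\zeta(W)=\xi(W)-1/|\mathbb W|$, we obtain
\begin{align*}
\|\Lambda(\xi)-I\|_F^2&=\sum_{W,W'}\zeta(W)\zeta(W')\varphi(|W\cap W'|)^2\\
&=\sum_{|T|\leq2t}c_{|T|}\Big(\sum_{W\supseteq T}\zeta(W)\Big)^2\\
&\leq(K+1)^{2t}4^tn_t^2K^{-10t}.
\end{align*}
This is at most $1/(4n_t)$, because $n_t\leq K^t$ and $K\geq4$.
\end{proof}

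We also use the following estimate. If $0<\sigma<1$ and
\begin{equation}\label{eq:close}
K(\rho-\sigma)^2\leq\sigma(1-\sigma),
\end{equation}
then
\begin{equation}\label{eq:beta}
\beta\triangleq\binom KD\sigma^D(1-\sigma)^{K-D}\geq\frac1{e(K+1)} .
\end{equation}
Indeed, $\beta\geq(K+1)^{-1}e^{-K\,\mathrm{KL}(\rho\|\sigma)}$, and the binary relative entropy $\mathrm{KL}(\rho\|\sigma)$ is at most $(\rho-\sigma)^2/(\sigma(1-\sigma))$.

\subsection{Proof of Theorem~\ref{thm:dense}}

Say that a subset of $\F_2^b$ has \emph{degree at most $d$} if it is the common zero set of polynomials over $\F_2$ of degree at most $d$. We need such sets with prescribed density. A single polynomial of bounded degree cannot approximate every density~\cite{Lovett}. The next lemma shows that systems of very slowly growing degree can.

\begin{lemma}\label{lem:var}
For integers $0\leq a\leq b\leq F_d(a)$ and $0\leq w\leq2^{b-a}$, some subset of $\F_2^b$ with exactly $w$ points has degree at most $d$.
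\end{lemma}

\begin{proof}
If $d=1$ or $w=2^{b-a}$, take a subspace or the empty set. Assume the claim for $d$, and let $b\leq F_{d+1}(a)$ and $w<2^{b-a}$. Put $b_j=\min\{F_d^{(j)}(0),b-a\}$ for $0\leq j\leq a+1$. Then $b_0=0$, $b_{a+1}=b-a$, and $b_j\leq b_{j+1}\leq F_d(b_j)$. Cutting the binary expansion of $w$ into pieces, write
\[
w=\sum_{j=0}^aw_j2^{b-a-b_{j+1}},\qquad0\leq w_j<2^{b_{j+1}-b_j}.
\]
By induction, there is a set of $w_j$ points and degree at most $d$ in $\F_2^{b_{j+1}}$. Adding free coordinates gives a set $\Omega_j\subseteq\F_2^{b-a}$ of degree at most $d$ with $w_j2^{b-a-b_{j+1}}$ points.

Introduce $a$ more variables $z_1,\dots,z_a$, and put $z_0=1+z_1+\dots+z_a$. The equations $z_iz_j=0$ for $1\leq i<j\leq a$ have $a+1$ solutions. For each $0\leq j\leq a$, one of them has $z_j=1$ and all the other $z_i$ zero. Add the equations of each $\Omega_j$, multiplied by $z_j$. The resulting system has degree at most $d+1$ and has $\sum_j|\Omega_j|=w$ solutions.
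\end{proof}

We claim that some $\Omega\subseteq\F_2^m$ of degree at most $d$ has a complement whose density $\sigma$ satisfies~\eqref{eq:close}. If $|D-K/2|\leq\sqrt K/2$, take a hyperplane. If $2^s\rho$ is an integer, with $s$ least possible, take a set of density $\theta$ that depends on only $s$ coordinates.

In general, we arrange $|\Omega|=\lfloor\theta2^m\rfloor$. Then $|\rho-\sigma|\leq1/(2K)$ and $\sigma(1-\sigma)\geq1/(4K)$, so~\eqref{eq:close} holds. Let $s=\lceil\log_2(K/D)\rceil+2$ and $b=m-s\geq2$. Split $\F_2^m$ into $2^s$ cells according to the first $s$ coordinates. Write $\lfloor\theta2^m\rfloor=v2^b+w$ with $0\leq w<2^b$. As $\rho2^s\geq4$, we have $v\leq2^s-4$. Put $v$ whole cells in $\Omega$. Split $w$ into four parts, each at most $2^{b-2}$, and realize them in four further cells by Lemma~\ref{lem:var} with $a=2$ and degree $\alpha(m)$. Leave the other cells empty. Multiplying the equations of each cell by its indicator gives degree at most $s+\alpha(m)=d$. This proves the claim.

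Combine the equations of $\Omega$ using coefficients, from an extension of $\F_2$, that are linearly independent over $\F_2$. This gives one polynomial $P$ of degree at most $d$ whose zero set in $\F_2^m$ is $\Omega$. Identify $\F_2^m$ with the field $\F_{2^m}$, and draw $a_i,b_i\in\F_{2^m}$ independently and uniformly for $i\in[K]$. For $y\in\F_{2^m}$, let
\[
W_y=\{i\in[K]:P(a_i+yb_i)\neq0\}.
\]
For fixed $y$, $P(a+yb)$ is a polynomial of degree at most $d$ in the $2m$ bits of $(a,b)$. So every $W_y$ is a support in the code obtained by evaluating all such polynomials at the $K$ points $(a_i,b_i)$. This code has dimension at most $\sum_{j\leq d}\binom{2m}j$.

Each $W_y$ contains the indices independently with probability $\sigma$, and the sets $W_y$ are pairwise independent. For $W\in\mathbb W$, put $\xi(W)=|\{y:W_y=W\}|/(\beta2^m)$. Then $\E\Lambda(\xi)=I$, and pairwise independence gives
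\[
\E\|\Lambda(\xi)-I\|_F^2\leq\frac{n_t^2}{\beta2^m}\leq\frac1{4n_t}.
\]
The last step uses~\eqref{eq:beta} and $2^m\geq32Kn_t^3$. Some choice of the points therefore satisfies Lemma~\ref{lem:fix}(a).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sparse}}

Here the blocks are disjoint unions of polynomial curves. All constants depend only on $t$ and $\delta$, and $K$ is large. Put $n=\lceil8/\delta\rceil$, and let $h=2^s$ be the largest power of two with $M\triangleq h^n\leq K^{1-\delta/2}$. Then
\begin{equation}\label{eq:par}
K^{\Omega(1)}\leq h\leq K^{\delta/8},\qquad\rho M\geq2^{-n}K^{\delta/2}.
\end{equation}
Fix a constant integer $R$ with $h^{-\sqrt R}\leq K^{-8t}$. A \emph{curve} is a map $\gamma:\F_h\to\F_h^n$ whose coordinates are polynomials of degree at most $2R+2t$.

\subsubsection{The code of the curves}
To each curve, associate the binary vector indexed by $\F_h^n$ that counts preimages modulo two. Let $\mathcal C_0$ be the span of these vectors. We bound its dimension by the argument used for lifted codes in~\cite{GKS}; see also~\cite{LN}.

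Fix a constant $\ell$ with $2^\ell\geq n(2R+2t)$, and mark $\lfloor s/\ell\rfloor$ disjoint runs of $\ell$ consecutive positions among the $s$ binary digit positions. Consider a monomial $z^c$ with $c\in\{0,\dots,h-1\}^n$, and suppose that the digits of all the $c_i$ vanish on one common run. Squaring the function $z^c$ rotates the digits cyclically. So some power $(z^c)^{2^j}$ equals a function $z^{c'}$ with all $c'_i<2^{s-\ell}$. For every curve, $\gamma(a)^{c'}$ has degree at most $2^\ell(2^{s-\ell}-1)<h-1$ in $a$, and so sums to zero over $\F_h$. As squaring is additive and injective, $\sum_a\gamma(a)^c=0$ too.

These monomials are linearly independent functions that are orthogonal to $\mathcal C_0$. Counting the remaining monomials gives
\begin{equation}\label{eq:dim}
\dim\mathcal C_0\leq M(1-2^{-n\ell})^{\lfloor s/\ell\rfloor}=MK^{-\Omega(1)} .
\end{equation}
Let $\mathcal C_1$ be $\mathcal C_0$ with the coordinate at the origin deleted.

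\subsubsection{Sampling one curve}
For $v\in\{h-1,h\}$, a \emph{$v$-sample} is the following list of $v$ random points. If $v=h$, it lists the values of a uniformly random curve. If $v=h-1$, it lists the values at nonzero arguments of a uniformly random curve with $\gamma(0)=0$. The points are uniform and $(2R+2t)$-wise independent. If they are distinct and nonzero, they form the support of a word of $\mathcal C_1$.

Let $U,T\subseteq\F_h^n$ be disjoint, with $0\in U$, $|U|\leq3\rho M$, and $|T|\leq2t$. Let $\mathcal E$ be the event that the points are distinct and avoid $U$. We claim the following.
\begin{itemize}
\item[$(*)$] Given $\mathcal E$, the intersection of a $v$-sample with $T$ is within total variation distance $O(K^{-8t})$ of the intersection of $T$ with a uniformly random $v$-subset of $\F_h^n\setminus U$.
\end{itemize}
For fully independent points, the two distributions are equal. In both models, $\Pr(\mathcal E)\geq1-h^2/M-3\rho h\geq1/2$. It is thus enough to show, for each $T'\subseteq T$, that the event ``$\mathcal E$ holds and the intersection is $T'$'' has the same probability in the two models, up to $O(K^{-8t})$.

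Specify which entries of the list equal the elements of $T'$. There are at most $h^{|T'|}$ choices, and each has probability $M^{-|T'|}$ in both models. Condition on one of them. The other points are still uniform and $2R$-wise independent. We need the probability that no \emph{bad event} occurs among them. Here a bad event says that two given points coincide, or that a given point lies in $U\cup T$.

Any $R$ bad events involve at most $2R$ points. So the first $R$ inclusion--exclusion sums agree in the two models. By the Bonferroni inequalities, the two probabilities differ by at most the $R$th sum. A collection of $R$ bad events involves $j$ points, with $\sqrt R\leq j\leq2R$, and there are $O(h^j)$ collections for each $j$. Group the $j$ points into the classes that are forced to coincide. A class of $c\geq2$ points contributes a factor of at most $M^{1-c}\leq h^{-2c}$ to the probability. A single point must lie in $U\cup T$, and contributes at most $4\rho\leq h^{-2}$. The $R$th sum is therefore $O(h^{-\sqrt R})=O(K^{-8t})$. This proves $(*)$.

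\subsubsection{Assembling a block}
Split $[K]$ into parts of size $M-1$, each identified with $\F_h^n\setminus\{0\}$, and a remainder of fewer than $M$ indices. Take the direct sum of a copy of $\mathcal C_1$ on each part and the full space on the remainder. By~\eqref{eq:dim} and $M\leq K^{1-\delta/2}$, this code has dimension $K^{1-\Omega(1)}$.

Draw a uniformly random $D$-set. Keep its elements in the remainder, and record only the number $D_j$ of its elements in part $j$. By~\eqref{eq:par} and the tail bounds for sampling without replacement~\cite{Hoeffding}, all the $D_j$ lie in $[\rho M/2,2\rho M]$, except with probability $\exp(-K^{\Omega(1)})$. In the exceptional case, output nothing. Otherwise $D_j\geq h^2$, so $D_j$ is a sum of terms from $\{h-1,h\}$. Fix one such sum for each value of $D_j$. Fill part $j$ with successive samples of these sizes. Condition each sample on $\mathcal E$, where $U$ consists of the origin and the points already chosen in that part. The output is a $D$-set, and it is the support of a codeword. Let $\xi(W)$ be the probability that the output is $W$.

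With fully independent points, this procedure would reproduce the uniform distribution outside the exceptional event. Fix $T\subseteq[K]$ with $|T|\leq2t$, and condition on the $D_j$. In the independent procedure, the law of the next sample's intersection with $T$ depends on the past only through the elements of $T$ already chosen. By $(*)$, we can couple the two procedures so that their intersections with $T$ agree, with failure probability $O(K^{-8t})$ in each of at most $K$ steps. Hence $\xi$ satisfies Lemma~\ref{lem:fix}(b).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:odd}}

Put $R=3t+1$ and $n=\lceil cK^{R/(R+1)}\rceil$, where $c\geq1$ will be chosen in terms of $t$. Implied constants depend only on $t$, and not on $c$. For $i\in[K]$, draw $u_i,v_i\in[n]$ and $\epsilon_i\in\{\pm1\}$ independently and uniformly. View $i$ as an edge from the left vertex $u_i$ to the right vertex $v_i$. Call a set of edges \emph{even} if it meets every vertex an even number of times.

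The probability $\pi_w$ that a given set of $w$ edges is even is the square of the $w$-step return probability of the simple random walk on $\{0,1\}^n$. It is zero for odd $w$. It is nonincreasing along even $w$, since the return probability is an average of $w$th powers of eigenvalues in $[-1,1]$. Counting pairings of the steps gives $\pi_w\leq(w/n)^w$. Consequently, $\pi_w=O(n^{-R-1})$ for all $w>R$. Let $J$ be the union of the even sets of size at most $R$. Then
\[
\E|J|\leq\sum_{w=1}^RwK^w\pi_w=O(K^{R/(R+1)}).
\]

Consider the code over $\F_p$ spanned by the vectors $(a_{u_i}+\epsilon_ib_{v_i})_{i\in[K]}$ for $a,b\in\F_p^n$, together with the vectors supported in $J$. Its dimension is at most $2n+|J|$. Identify $z\in\{\pm1\}^K$ with the set $\{i:z_i=1\}$. Draw $a,b\in\{\pm1\}^n$ uniformly. Put $z_i=\epsilon_ia_{u_i}b_{v_i}$ for $i\notin J$, and let the other $z_i$ be independent uniform signs. As $p$ is odd, $z$ is always the support of a codeword.

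Let $\beta$ be as in~\eqref{eq:beta} with $\sigma=1/2$, and put $\xi(W)=\Pr(z=W)/\beta$. Define $\Phi(z)=f(z)f(z)^*/\beta$ if $z$ is a $D$-set, and $\Phi(z)=0$ otherwise. Expand it as $\Phi(z)=\sum_S\widehat\Phi(S)\prod_{i\in S}z_i$. Then $\widehat\Phi(\emptyset)=I$, and Parseval's identity gives $\sum_S\|\widehat\Phi(S)\|_F^2=n_t^2/\beta$. Taking the expectation over $z$,
\[
\Lambda(\xi)=\sum_{S\text{ even},\ S\cap J=\emptyset}\widehat\Phi(S)\prod_{i\in S}\epsilon_i .
\]
Every nonempty $S$ in this sum has $|S|>R$. We average over the signs $\epsilon_i$, as for random cosets in~\cite{Bazzi}, and then over the graph:
\[
\E\|\Lambda(\xi)-I\|_F^2\leq\sum_{|S|>R}\pi_{|S|}\|\widehat\Phi(S)\|_F^2=O\Big(\frac{Kn_t^2}{n^{R+1}}\Big).
\]
Since $n^{R+1}\geq c^{R+1}Kn_t^3$, this is at most $1/(12n_t)$ for large $c$. By Markov's inequality, some outcome satisfies both Lemma~\ref{lem:fix}(a) and $|J|\leq3\E|J|$.\hfill$\square$

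\section{Conclusion and Future Work}\label{sec:con}

We studied the privacy notions that lie between individual and joint privacy for single-server PLT. In characteristic two, hiding any fixed number of indices together keeps the two thresholds of individual privacy. When about half of the messages are used and $L$ is bounded, the cost grows as $t\log(K/t)$ all the way to joint privacy. When the characteristic is sufficiently large in terms of $K$ and $D\leq K/2$, hiding logarithmically many indices is almost as costly as hiding all of them.

The following problems remain open.
\begin{itemize}
\item[1)] For general $D/K$, Theorems~\ref{thm:all} and~\ref{thm:dense} do not match. For $D=K/4$, $L=1$, and $t=2$, they place the cost between $\Omega(\log K)$ and $O(\log^2K)$. The order of the capacity when both $t$ and $L$ grow is also unknown in general, even for $D=K/2$.
\item[2)] We give no explicit bound on $p_0(K)$. It would be useful to know whether Theorem~\ref{thm:large} holds for primes of size polynomial in $K$, and whether its exponent is sharp for $t\geq4$.
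\item[3)] Our results concern the download cost only. We do not give efficient algorithms for sampling the designs, and for $L>1$ our rates are reached in the limit of large fields.
\end{itemize}

\appendix[Illustrative Examples]

\begin{example}\label{ex:rm}
Let $K=2^n$ with $n\geq3$, let $D=K/2$, and let $t\in\{2,3\}$. The affine hyperplanes of $\F_2^n$ form a $3$-design. They are supports in the first-order Reed--Muller code, which has dimension $n+1$. By Lemma~\ref{lem:prot}, $\kappa_t\leq n+1$ for every $L$.

For $L=1$, this is optimal over all fields; compare~\cite{Tonchev}. Take a set $U$ of size $u\geq2$, and let $Y=|U\cap W|$ under the design of Lemma~\ref{lem:nec}. Then
\[
\frac{\E[Y(Y-1)]}{\E Y}=\frac{(u-1)(D-1)}{K-1}<\frac{u-1}2 ,
\]
so some block has $1\leq Y\leq u/2$. By~\eqref{eq:rank} and induction, $r(U)\geq1+\log_2u$. Hence $\kappa_t=n+1$. For $K=1024$, the optimal download is $2$ combinations under individual privacy, $11$ under $3$-wise privacy, and $513$ under joint privacy.
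\end{example}

\begin{example}\label{ex:grid}
Let $K=n^2$ with $n\geq4$ even, let $D=K/2$, and let $p$ be odd. Index the messages by $[n]^2$. The arrays $(a_u+b_v)_{u,v}$ form a code of dimension $2n-1$. For sign vectors $a,b$, the support is the set where $z_{uv}=a_ub_v$ equals $1$.

Let $a$ be a uniformly random sign vector with equally many entries of each sign. Independently, let $b$ be a uniformly random constant sign vector with probability $2/(n+1)$, and distributed like $a$ otherwise. Then exchange $a$ and $b$ with probability $1/2$. The support always has size $K/2$. Before the exchange, two entries of $a$ have correlation $-1/(n-1)$, and two entries of $b$ have correlation $1/(n+1)$. The product and the average of these two numbers both equal $-1/(K-1)$. So any two entries of $z$ have correlation $-1/(K-1)$, as under the uniform distribution on $\mathbb W$. Odd moments vanish by symmetry. We obtain a weighted $3$-design, and $\kappa_3^{(p)}\leq2\sqrt K-1$. With Theorem~\ref{thm:large}, this gives $\kappa_t^{(p)}=\Theta(\sqrt K)$ for $L=1$, $t\in\{2,3\}$, and $p\geq p_0(K)$.
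\end{example}

\end{document}
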